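# A Short Correctness Proof for Compiling Discrete Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic programming language Dice performs exact inference by compiling programs to weighted Boolean formulas. Its central guarantee, due to Holtzen, Van den Broeck, and Millstein, is that weighted model counts of these formulas agree with the denotational semantics. The original proof works one output value at a time, and needs separate arguments for tuples, expressions, function tables, and programs.

We give a shorter proof of the same theorem for the whole core language, including nested tuples, observations, and modularly compiled functions. The idea is to write a denotation as a sum with one term per assignment to the coin flips, and never to group those terms by output value. We (1) state this as a single identity, (2) prove it by one induction with five cases, and (3) read off the accepting probability and the posterior distribution from it.

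## 1 Introduction

An exact inference engine is only as trustworthy as its translation from programs to the objects on which it computes. In Dice [Holtzen et al. 2020], that translation produces a tuple of formulas $\varphi$ for the result, a formula $\gamma$ for the success of all observations, and weights $w$ for the coin flips. Queries are answered by *weighted model counting* (WMC), and the Compilation Correctness theorem says that the answers are right.

The difficulty in proving this theorem lies in `let`. The semantics sums over the values of the bound variable, whereas the compiler substitutes one formula into another. The original proof bridges the gap with an algebra of model counts. It builds a formula for each intermediate value, turns products of counts into conjunctions, turns the sum into a disjunction, and recognizes that disjunction as a substitution.

This paper shows that these steps can be skipped. The semantics of `let` is linear in the denotation of the bound expression, so it can be applied to *any* way of writing that denotation as a sum. The compiled formulas supply one such way, with a term for each assignment to the flips. For this sum, the `let` case amounts to applying the induction hypothesis twice. Viewing a program as a deterministic function of coins tossed in advance is a classical idea [Kozen 1981]. Our contribution is the short proof that it yields for this compiler.

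Specifically:

- We illustrate the idea on a small program (Section 2).
- We recall the language (Section 3) and its compiler, and state the theorem along with the identity that implies it (Section 4). Appendix A contains the complete proof, which uses no result of the original paper.
- We compare the two proofs and show where each convention of the compiler is needed (Section 5).

## 2 An Overview of the Proof

### 2.1 Summing over Worlds

Consider the following program.

```
let x = flip 0.2 in
let y = if x then T else flip 0.5 in
let z = observe y in x
```

Up to logical equivalence, it compiles to $\varphi=f_1$ and $\gamma=f_1\lor f_2$, where $f_1$ and $f_2$ stand for the two flips. Call an assignment to these variables a *world*, and write $\delta(v)$ for the unit mass at $v$. Each accepted world places its weight on the value of $\varphi$:

| $f_1$ | $f_2$ | weight | $\gamma$ | $\varphi$ | contribution |
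|---|---|---|---|---|---|
| T | T | 0.1 | T | T | $0.1\,\delta(\mathsf T)$ |
| T | F | 0.1 | T | T | $0.1\,\delta(\mathsf T)$ |
| F | T | 0.4 | T | F | $0.4\,\delta(\mathsf F)$ |
| F | F | 0.4 | F | F | $0$ |

The last column adds up to $0.2\,\delta(\mathsf T)+0.4\,\delta(\mathsf F)$, which is the unnormalized denotation of the program. We will prove that this always happens.

### 2.2 Sequencing Without Grouping

Now bind this program's result to a variable, and let $K(u)$ be the denotation of the remaining code when that variable has value $u$. The semantics prescribes $0.2\,K(\mathsf T)+0.4\,K(\mathsf F)$. We get the same answer by replacing $\delta$ with $K$ in each row of the table, so there is no need to determine which rows return the same value.

By induction, each $K(u)$ is itself a sum over worlds. The result is therefore a sum over pairs of worlds, and these pairs are exactly the worlds of the compiled `let`.

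## 3 The Dice Language

This section and the next restate the definitions of Holtzen et al. [2020, Sections 3–4] in compact notation.

### 3.1 Syntax

With $\theta\in[0,1]$, the grammar is:

$$
\begin{aligned}
\tau &::= \mathbf{Bool}\mid\tau\times\tau \qquad\quad v ::= \mathsf T\mid\mathsf F\mid(v,v)\\
a &::= x\mid v \qquad\qquad\qquad\ \ t ::= a\mid\mathtt{fst}\ a\mid\mathtt{snd}\ a\mid(a,a)\\
e &::= t\mid\mathtt{observe}\ a\mid\mathtt{flip}\ \theta\mid\mathtt{if}\ a\ \mathtt{then}\ e\ \mathtt{else}\ e\mid\mathtt{let}\ x=e\ \mathtt{in}\ e\mid g(a)\\
p &::= e\mid\mathtt{fun}\ g(x:\tau):\tau\ \{e\}\ p
\end{aligned}
$$

We call $a$ an *atom* and $t$ a *pure term*. A function $g$ has parameter $x_g$ and body $e_g$, and its body calls only functions defined earlier.

### 3.2 Semantics

A closed expression denotes a real-valued function on the set $V$ of all values. Such functions are added and scaled pointwise. When a truth value appears as a coefficient, $\mathsf T$ means $1$ and $\mathsf F$ means $0$. For a Boolean value $b$, the clauses are:

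$$
\begin{aligned}
[\![v]\!]=[\![\mathtt{fst}\,(v,u)]\!]=[\![\mathtt{snd}\,(u,v)]\!]&=\delta(v)\\
[\![\mathtt{observe}\ b]\!]&=b\,\delta(\mathsf T)\\
[\![\mathtt{flip}\ \theta]\!]&=\theta\,\delta(\mathsf T)+(1-\theta)\,\delta(\mathsf F)\\
[\![\mathtt{if}\ b\ \mathtt{then}\ e_{\mathsf T}\ \mathtt{else}\ e_{\mathsf F}]\!]&=[\![e_b]\!]\\
[\![\mathtt{let}\ x=e_1\ \mathtt{in}\ e_2]\!]&=\textstyle\sum_{u\in V}[\![e_1]\!](u)\,[\![\,e_2[x\mapsto u]\,]\!]\\
[\![g(u)]\!]&=[\![\,e_g[x_g\mapsto u]\,]\!]
\end{aligned}
$$

An ill-typed expression that matches no clause denotes $0$. The original presentation stores the map $u\mapsto[\![\,e_g[x_g\mapsto u]\,]\!]$ in a function table, and our last clause is the table lookup written out.

A program denotes what its main expression denotes. Its *accepting* and *distributional* semantics are

$$
[\![p]\!]_A=\sum_{v\in V}[\![p]\!](v),\qquad [\![p]\!]_D(v)=\frac{[\![p]\!](v)}{[\![p]\!]_A}.
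$$

Here and below, a quotient with denominator zero is taken to be zero.

## 4 Compilation & Correctness

### 4.1 Formulas & Weights

A *formula tree* of type $\tau$ is a nested tuple of shape $\tau$ with Boolean formulas at its leaves. Values are the trees with constant leaves. Each program variable $x:\tau$ has its own tree $\hat x$ of distinct Boolean variables. We extend this notation to pure terms: $\hat v=v$, the tree of $(a,a')$ is $(\hat a,\hat a')$, and the trees of $\mathtt{fst}\ a$ and $\mathtt{snd}\ a$ are the two components of $\hat a$.

Operations on trees act leaf by leaf. Conjoining a formula with a tree conjoins it with each leaf, and disjoining two trees disjoins corresponding leaves. The substitution $[\hat x\mapsto\chi]$ simultaneously replaces each leaf of $\hat x$ by the corresponding leaf of $\chi$ (see Section 5.2). The single formula $\varphi\Leftrightarrow v$ is the conjunction of the equivalences between corresponding leaves of $\varphi$ and $v$.

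A *weight function* $w$ covers finitely many *flip variables*, which are distinct from the leaves of program variables. It gives the two literals of each flip variable weights of the form $\theta$ and $1-\theta$. A *world* $\omega$ of $w$ is a truth assignment to these variables, and $w(\omega)$ is the product of the weights of its literals. The empty weight function has one world, of weight $1$. For a formula $\psi$ over the flip variables,

$$
\mathrm{WMC}(\psi,w)=\sum_\omega w(\omega)\,\psi(\omega).
$$

It does not matter whether variables absent from $\psi$ are counted, since each contributes a factor $\theta+(1-\theta)=1$.

### 4.2 Compiling Expressions & Programs

The judgment $\Gamma\vdash e:\tau\rightsquigarrow(\varphi,\gamma,w)$ produces a formula tree $\varphi$ of type $\tau$, an accepting formula $\gamma$, and a weight function $w$. We omit the usual simple-typing premises. In the rules below, each subscripted expression $e_i$ compiles to $(\varphi_i,\gamma_i,w_i)$.

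$$
\begin{aligned}
t&\rightsquigarrow(\hat t,\ \mathsf T,\ \emptyset)\\[2pt]
\mathtt{observe}\ a&\rightsquigarrow(\mathsf T,\ \hat a,\ \emptyset)\\[2pt]
\mathtt{flip}\ \theta&\rightsquigarrow(f,\ \mathsf T,\ \{f\mapsto\theta,\ \neg f\mapsto1-\theta\})\qquad(f\text{ fresh})\\[2pt]
\mathtt{if}\ a\ \mathtt{then}\ e_{\mathsf T}\ \mathtt{else}\ e_{\mathsf F}&\rightsquigarrow\big((\hat a\land\varphi_{\mathsf T})\lor(\neg\hat a\land\varphi_{\mathsf F}),\ (\hat a\land\gamma_{\mathsf T})\lor(\neg\hat a\land\gamma_{\mathsf F}),\ w_{\mathsf T}\cup w_{\mathsf F}\big)\\[2pt]
\mathtt{let}\ x=e_1\ \mathtt{in}\ e_2&\rightsquigarrow\big(\varphi_2[\hat x\mapsto\varphi_1],\ \gamma_1\land(\gamma_2[\hat x\mapsto\varphi_1]),\ w_1\cup w_2\big)\\[2pt]
g(a)&\rightsquigarrow\big(\varphi'_g[\hat x_g\mapsto\hat a],\ \gamma'_g[\hat x_g\mapsto\hat a],\ w'_g\big)
\end{aligned}
$$

The body of a `let` is compiled with $x$ added to $\Gamma$. Each function body $e_g$ is compiled once, in program order, with $x_g$ as its only variable. At a call, $(\varphi'_g,\gamma'_g,w'_g)$ is a copy of the stored triple with its flip variables renamed to distinct fresh ones. We write $p:\tau\rightsquigarrow(\varphi,\gamma,w)$ when the main expression, compiled last with no variables in scope, yields this triple.

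Two scoping properties are built into these rules. The formulas of a triple mention only its own flip variables and the leaves of variables in $\Gamma$. Also, by freshness, the two sides of each union of weight functions have no flip variable in common.

### 4.3 Correctness

The following statement combines the Compilation Correctness and Typed Program Correctness theorems of Holtzen et al. [2020, Section 4.3].

**Theorem 4.1 (Compilation Correctness).** *Suppose $p:\tau\rightsquigarrow(\varphi,\gamma,w)$, and let $v$ be any value of type $\tau$. Then:*

1. $[\![p]\!](v)=\mathrm{WMC}((\varphi\Leftrightarrow v)\land\gamma,\,w)$;
2. $[\![p]\!]_A=\mathrm{WMC}(\gamma,w)$;
3. $[\![p]\!]_D(v)=\mathrm{WMC}((\varphi\Leftrightarrow v)\land\gamma,\,w)\,/\,\mathrm{WMC}(\gamma,w)$.

We obtain the theorem from an identity that formalizes the table in Section 2. An *environment* $\rho$ for $\Gamma$ gives each variable a value of its type, and $e\rho$ is the result of substituting these values for the free variables of $e$. For a formula or tree $\psi$, let $\psi(\rho,\omega)$ be the value obtained by evaluating its leaves, with each $\hat x$ set to $\rho(x)$ and the flip variables set by $\omega$. We drop an argument when it is irrelevant.

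**Lemma 4.2 (Sum over Worlds).** *Let $\Gamma\vdash e:\tau\rightsquigarrow(\varphi,\gamma,w)$ be any judgment in the compilation of a program, and let $\rho$ be an environment for $\Gamma$. Then, with $\omega$ ranging over the worlds of $w$,*

$$
[\![e\rho]\!]=\sum_\omega w(\omega)\,\gamma(\rho,\omega)\,\delta\big(\varphi(\rho,\omega)\big).\tag{$\star$}
$$

Both results are proved in Appendix A.

## 5 Discussion & Analysis

### 5.1 Why Is the Proof Shorter?

Both proofs proceed by induction over the compiled expression, and $(\star)$ evaluated at a single value is the original invariant. The saving comes from working with the ungrouped sum. The table lists the ingredients of the original proof [Holtzen et al. 2020, Appendix C] and what takes their place.

| Topic | Original proof | This proof |
|---|---|---|
| Values and tuples | Two lemmas about $\Leftrightarrow$, each by induction on types | A sum with one term |
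| `observe` | A product of counts and the Independent Conjunction lemma | The same one-term case |
| `if` | Independent Conjunction, mutual exclusion, and a Boolean identity on tuples | The environment selects a branch, and the other branch's weights sum to $1$ |
| `let` | A formula per intermediate value, Independent Conjunction, mutual exclusion, and a Boolean identity | The induction hypothesis, twice |
| Functions | A compatibility relation on tables, an extension of the expression induction, and an induction on programs | One case of the same induction |

Our induction never mentions $\Leftrightarrow$ or WMC, and it never proves two formulas equivalent. It only evaluates the formulas that the compiler emits.

The elementary facts that remain are listed in Appendix A.1, and they do not conceal the removed steps. One is an exchange of sums. Another, the splitting of worlds, is where the original proof of Independent Conjunction begins. The third is the substitution property of propositional logic, which the original also needs for its `let` identity

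$$
\bigvee_u\big((\varphi_1\Leftrightarrow u)\land\psi[\hat x\mapsto u]\big)\equiv\psi[\hat x\mapsto\varphi_1].
$$

### 5.2 Which Conventions Are Needed?

*Weights.* Freshness is what makes a world of $w_1\cup w_2$ a pair of worlds. The equation $\theta+(1-\theta)=1$ enters the induction once, to discard the flips of the branch not taken.

*Variable capture.* The original definition substitutes for the leaves of $\hat x$ one after another. This agrees with simultaneous substitution under the usual convention that a `let` does not rebind a variable in scope, because $\varphi_1$ then contains no leaf of $\hat x$. At a call the two always agree, since $\hat a$ either equals $\hat x_g$ or shares no variable with it.

Some such convention is necessary. The program

```
let x = (T,F) in
let x = (let y = snd x in let z = fst x in (y,z)) in x
```

returns $(\mathsf F,\mathsf T)$, but substituting one leaf at a time without renaming compiles it to $(\mathsf T,\mathsf T)$. Our proof covers the original rules under the naming convention. With simultaneous substitution it also covers shadowing.

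## 6 Related Work

*Correctness of Dice.* The language, the compiler, and Theorem 4.1 are due to Holtzen et al. [2020], whose proof is the closest to ours. A precursor treats an imperative language, checking its accepting and transition semantics separately [Holtzen et al. 2019].

*Coins tossed in advance.* Kozen [1981] relates a semantics of programs as functions of their random inputs to a semantics by linear operators on measures. Lemma 4.2 is a finite statement of the same kind, with the compiled formulas serving as the function. Huang et al. [2018] check that passing from samplers to distributions respects sequencing, which is the principle behind our `let` case. Sums over worlds also underlie probabilistic logic programming [Sato 1995] and its reduction to WMC [Fierens et al. 2015]. We borrow this viewpoint but use no theorem from these works.

*Extensions of Dice.* Stites et al. [2025] combine a Dice-like language with importance sampling, and prove soundness by relating two semantic models. Gürtler and Kaminski [2026] add nondeterminism and compile to Markov decision processes. They too read $\varphi$ and $\gamma$ together, as one map from flip assignments to an output or a rejection.

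*Probabilistic symbolic execution.* Roulette [Moy et al. 2025] brings this style of inference to a language with first-class functions and mutable state. Li et al. [2026] prove a correctness metatheorem for probabilistic symbolic executors using a topos of symbolic sets. These developments, like the extensions above, address more general settings than ours and build semantic machinery to match. We treat only Dice, and need only finite sums.

## 7 Conclusion

The Dice compiler is correct because its output describes the program's denotation as a sum over worlds, and each compilation rule preserves this description. Keeping the sum ungrouped reduces the proof to one induction, with model counting appearing only in the last step.

## A Proofs

### A.1 Elementary Facts

**(F1) Substitution.** Replacing propositional variables by formulas and then evaluating is the same as giving those variables the formulas' values. Applied at each leaf, this reads

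$$
\big(\psi[\hat x\mapsto\chi]\big)(\rho,\omega)=\psi\big(\rho[x\mapsto\chi(\rho,\omega)],\ \omega\big).
$$

**(F2) Worlds.** If $w_1$ and $w_2$ share no variable, a world of $w_1\cup w_2$ is a pair $(\omega_1,\omega_2)$, and its weight is $w_1(\omega_1)\,w_2(\omega_2)$. The weights of all worlds of any $w$ add up to $\prod_f\big(\theta_f+(1-\theta_f)\big)=1$.

**(F3) Linearity.** If $\mu=\sum_i c_i\,\delta(u_i)$ is a finite sum, then exchanging the order of summation gives $\sum_u\mu(u)\,K(u)=\sum_i c_i\,K(u_i)$ for any $K$. The $u_i$ need not be distinct.

### A.2 Lemma 4.2

*Proof.* We use induction on the order in which the compiler completes its judgments, proving $(\star)$ for all $\rho$ at once. The hypothesis is thus available for the proper subexpressions of $e$ and for the body of any function that $e$ calls. Note that $\hat a(\rho)=a\rho$ for every atom $a$, by the definition of evaluation.

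We begin with the base cases.

- **Pure terms and observations.** There is one world, of weight $1$, so the right side of $(\star)$ is $\gamma(\rho)\,\delta(\varphi(\rho))$. For $\mathtt{observe}\ a$ this is $(a\rho)\,\delta(\mathsf T)$. For $a$, $(a,a')$, $\mathtt{fst}\ a$, and $\mathtt{snd}\ a$, it is the unit mass at $a\rho$, at $(a\rho,a'\rho)$, and at the first and second components of $a\rho$, respectively. In each case this is the definition of $[\![e\rho]\!]$.

- **$e=\mathtt{flip}\ \theta$.** There are two worlds, and they contribute $\theta\,\delta(\mathsf T)$ and $(1-\theta)\,\delta(\mathsf F)$, as required.

Three inductive cases remain.

- **$e=\mathtt{let}\ x=e_1\ \mathtt{in}\ e_2$.** For a world $\omega_1$ of $w_1$, put $\rho_{\omega_1}=\rho[x\mapsto\varphi_1(\rho,\omega_1)]$. This is an environment for $e_2$, since $\varphi_1$ has the type of $x$. Then

$$
\begin{aligned}
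[\![e\rho]\!]
&=\sum_u[\![e_1\rho]\!](u)\ [\![\,e_2(\rho[x\mapsto u])\,]\!]&&\text{semantics}\\
&=\sum_{\omega_1}w_1(\omega_1)\,\gamma_1(\rho,\omega_1)\,[\![e_2\rho_{\omega_1}]\!]&&\text{hypothesis for }e_1\text{, (F3)}\\
&=\sum_{\omega_1,\omega_2}w_1(\omega_1)\,w_2(\omega_2)\ \gamma_1(\rho,\omega_1)\,\gamma_2(\rho_{\omega_1},\omega_2)\ \delta\big(\varphi_2(\rho_{\omega_1},\omega_2)\big)&&\text{hypothesis for }e_2\\
&=\sum_\omega w(\omega)\,\gamma(\rho,\omega)\,\delta\big(\varphi(\rho,\omega)\big)&&\text{rule for }\mathtt{let}\text{, (F1), (F2).}
\end{aligned}
$$

- **$e=\mathtt{if}\ a\ \mathtt{then}\ e_{\mathsf T}\ \mathtt{else}\ e_{\mathsf F}$.** Let $b=a\rho$. The guard $\hat a$ evaluates to $b$ in every world $\omega=(\omega_{\mathsf T},\omega_{\mathsf F})$, so $\varphi(\rho,\omega)=\varphi_b(\rho,\omega_b)$ and $\gamma(\rho,\omega)=\gamma_b(\rho,\omega_b)$. By (F2), summing over the other branch's worlds contributes a factor of $1$. What remains is the right side of $(\star)$ for $e_b$. By hypothesis this equals $[\![e_b\rho]\!]$, which is $[\![e\rho]\!]$.

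- **$e=g(a)$.** Let $\sigma$ be the environment $\{x_g\mapsto a\rho\}$. Since $x_g$ is the only variable in scope for $e_g$, (F1) gives $\varphi(\rho,\omega)=\varphi'_g(\sigma,\omega)$ and $\gamma(\rho,\omega)=\gamma'_g(\sigma,\omega)$. Renaming flip variables only reindexes the sum over worlds, so the right side of $(\star)$ equals the right side for $e_g$ and $\sigma$. By hypothesis this equals $[\![e_g\sigma]\!]$, which is $[\![e\rho]\!]$. ∎

### A.3 Theorem 4.1

*Proof.* Lemma 4.2, applied to the main expression and the empty environment, gives

$$
[\![p]\!]=\sum_\omega w(\omega)\,\gamma(\omega)\,\delta(\varphi(\omega)).
$$

Evaluating at $v$ yields the total weight of the worlds in which $\gamma$ holds and $\varphi$ has value $v$. These are the models of $(\varphi\Leftrightarrow v)\land\gamma$, which proves (1). Summing over all of $V$ replaces each unit mass by $1$ and leaves $\sum_\omega w(\omega)\,\gamma(\omega)=\mathrm{WMC}(\gamma,w)$, which proves (2). Dividing (1) by (2) proves (3), with both sides zero when the common denominator vanishes. ∎
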